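\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tO}{\tilde{O}}
\newcommand{\mbar}{\bar{m}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\absn}[1]{\|#1\|_{\mathrm{abs}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\header}[1]{\medskip\noindent{\bf #1}}

\title{One Index for Every Accuracy: Removing the Mixing Time from Effective Resistance Estimation via Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
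\maketitle

\begin{abstract}
Local algorithms estimate the \emph{effective resistance} $R(s,t)$ to an accuracy chosen at query time, but their cost must grow polynomially with the mixing time of the graph. Sketches avoid the mixing time, but they are built for one accuracy $\epsilon$, and their size grows polynomially with $1/\epsilon$. We show that both costs can be avoided at once. Fix $\delta>0$, and let $G$ be any connected undirected graph with $n$ nodes, $m$ edges and polynomially bounded weights. In $\tO(m+n^{1+\delta})$ time, and without knowing $\epsilon$, we build an index from which any $R(s,t)$ can be estimated to any relative error $\epsilon$ in $\tO(\epsilon^{-2})$ time. An index of the same size, built in polynomial time, lowers the query time to $\tO(\epsilon^{-1})$. Both results follow from a structure theorem: up to inverse-polynomial error, the Laplacian pseudo-inverse is a product of a constant number of sparse matrices, and this product can be evaluated by signed random walks with only polylogarithmic loss from cancellation. The algorithms are randomized, time counts arithmetic operations, and the exponents of the hidden logarithms depend on $\delta$.
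\end{abstract}

\section{Introduction}
Effective Resistance (ER) measures how well two nodes of a graph are connected. It underlies spectral sparsification~\cite{SS} and electrical-flow algorithms for maximum flow~\cite{CKMST}, and it serves as a proximity score in graph mining~\cite{PLYG,YT}. For an undirected graph $G$ with Laplacian $L$, the ER between nodes $s$ and $t$ is
\begin{equation}
R(s,t)=(e_s-e_t)^\top L^+(e_s-e_t),
\end{equation}
where $L^+$ is the pseudo-inverse of $L$ and $e_s$ is the $s$-th standard basis vector.

Expanding $L^+$ as a power series expresses $R(s,t)$ through transition probabilities of random walks. Local algorithms cut the series off at a length $\Lmax$, which is roughly the inverse of the spectral gap $\gamma$, and estimate the remaining terms~\cite{PLYG,YT}. Cui, Wang and Wei~\cite{CWW} pointed out that $\Lmax$ exceeds $10^3$ on common benchmark graphs. Their bidirectional algorithm BiSPER achieves absolute error $\epsilon$ on unweighted graphs in time $\tO(\min\{\Lmax^{7/3}\epsilon^{-2/3},\ \Lmax^3\epsilon^{-2}d^{-2},\ m\Lmax\})$, where $d$ is the smaller degree of $s$ and $t$. Cui, Wei and Yang~\cite{CWY} later showed that the number of graph accesses needed is
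\begin{equation}\label{eq:known}
\tilde\Theta\big(\min\{\gamma^{-1}\epsilon^{-2/3},\ \gamma^{-3}\epsilon^{-2}d^{-2},\ m\}\big).
\end{equation}
So no purely local algorithm can escape the mixing time.

\header{Our Motivations.}
The lower bound in \eqref{eq:known} concerns algorithms that first see the graph when the query arrives. A stored graph can be examined beforehand. Indeed, the experiments in~\cite{CWW} rely on a global eigenvalue computation to set $\Lmax$. We ask what a global computation of roughly linear cost can achieve.

The standard answer is a sketch~\cite{SS,JS,DKS}. A sketch is built for a fixed accuracy $\epsilon$, and the smallest known ones have size about $n/\epsilon$. On a sparse graph, a budget of $n^{1+\delta}$ therefore buys accuracy $n^{-\delta}$ at best. A query that asks for slightly more falls back on a local algorithm or a Laplacian solver, and if the graph mixes slowly it takes linear time. One would like an index that behaves as an expander does: it should produce cheap, essentially unbiased samples, so that any accuracy can be reached by drawing more of them.

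\subsection{Our Contributions}
We construct such an index for every connected undirected graph with polynomially bounded weights. Fix $\delta>0$ and write $\mbar=m+n^{1+\delta}$. Our algorithms are randomized, and the exponents of the logarithms in $\tO(\cdot)$ depend on $\delta$.

First, we give an index that is built in $\tO(\mbar)$ time, without knowledge of $\epsilon$, and estimates any $R(s,t)$ to any relative error $\epsilon$ in $\tO(\epsilon^{-2})$ time (Theorem~\ref{thm:index}). Without an index, $\Omega(\epsilon^{-2})$ accesses are needed even on expanders~\cite{CWY}. For example, on a sparse graph with $\epsilon=n^{-1/4}$, a query takes $\tO(\sqrt n)$ time after $\tO(n^{1.01})$ preprocessing. To our knowledge, no truly sublinear query time was known for general sparse graphs with this budget. On unweighted graphs, the same index achieves absolute error $\epsilon$ in time $\tO((\mbar/m)^{2/3}\epsilon^{-2/3})$ on average over the edges $\{s,t\}$. When $m\ge n^{1+\delta}$, this is the first term of the BiSPER bound with $\Lmax$ deleted.

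Second, we show how further preprocessing speeds up queries at all accuracies simultaneously (Theorem~\ref{thm:tradeoff}). For $1\le k\le n$, preprocessing time $\tO(k\mbar)$ gives query time $\tO(1+(k\epsilon)^{-2})$. Preprocessing time $\tO(n\mbar)$ gives query time $\tO(1/\epsilon)$ with an index whose size is still $\tO(\mbar)$.

Behind both results is a structure theorem (Theorem~\ref{thm:factor}), which is our main technical contribution. Up to an arbitrary inverse-polynomial error, $L^+=\Phi F\Phi^\top$, where $\Phi$ has polylogarithmically many nonzeros per row and $F$ is a product of a constant number of matrices with $\tO(\mbar)$ nonzeros in total. Each factor of $F$ has polylogarithmic norm \emph{even after its entries are replaced by their absolute values}. This lets walks of constant length through the factors replace walks of length $\Lmax$ in $G$.

\section{Preliminaries}
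\header{Notations.}
Throughout, $G=(V,E,w)$ is a connected simple undirected graph with $n$ nodes, $m$ edges and weights in $[1,n^{O(1)}]$. Its incidence matrix $B$ has a row $\sqrt{w_{uv}}(e_u-e_v)^\top$ for each edge. We write $L=B^\top B$ and $\En(x)=x^\top Lx$. The matrix $\Pi=BL^+B^\top$ is the orthogonal projection onto the range of $B$. A \emph{demand} is a vector $b\perp\one$, and $\|b\|_{L^+}^2=b^\top L^+b$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\fro{\cdot}$ the Frobenius norm. Absolute values of matrices and the relation $\le$ are entrywise. We put $\absn{X}=\|\,|X|\,\|$. This norm is submultiplicative and is at least $\|X\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:schur}
\absn{X}=\absn{X^\top}\le a\sqrt{r}\quad\text{if each row of $X$ has at most $r$ nonzeros and each column has norm at most $a$.}
\end{equation}

We fix $\delta\in(0,1]$, set $\mbar=m+n^{1+\delta}$, and assume that $n$ exceeds a constant depending on $\delta$. The notation $\tO(\cdot)$ hides powers of $\log n$, whose exponents may depend on $\delta$. In query times it also hides powers of $\log(1/\epsilon)$ and $\log(1/p_f)$. ``With high probability'' (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$. Operations on real numbers have unit cost, and all matrices have dimensions $n^{O(1)}$.

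\header{Problem Definition.}
We study single-pair queries in the following form.
\begin{definition}[Accuracy-Independent Index]
A preprocessing algorithm receives $G$ and outputs an index that is \emph{valid} w.h.p. A query consists of nodes $s,t$ and numbers $\epsilon,p_f\in(0,1/2]$. Given a valid index, the query algorithm must return $\hat R$ such that $|\hat R-R(s,t)|\le\epsilon R(s,t)$ with probability at least $1-p_f$ over its own fresh randomness.
\end{definition}
Validity does not refer to a particular query, so queries may depend on earlier answers.

\subsection{Probabilistic Interpretation of Sparse Products}
The following objects take the place of powers of the transition matrix.
\begin{definition}[Tame Product]
A \emph{tame product} of size $S$ is an expression $F=\kappa F_1\cdots F_h$ in which $h=O(1)$, $1\le\kappa=\tO(1)$, and $\absn{F_\ell}\le1/4$ for all $\ell$. The factors are stored explicitly and have at most $S$ rows, columns and nonzeros in total. We write $\bar F=|F_1|\cdots|F_h|$.
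\end{definition}
The constant $1/4$ is a normalization: an explicit matrix with a known bound $\absn{X}=\tO(1)$ is a tame product with $h=1$. Transposes, products and sums of $O(1)$ tame products are tame products, whose size is at most a constant times the total size of the operands. For a sum, pad both products to the same length with identities, place corresponding factors in block-diagonal matrices, and multiply by $[I\ \ I]$ on the left and by its transpose on the right.

A tame product defines a graph with layers $V_0,\dots,V_h$, where $V_{\ell-1}$ and $V_\ell$ index the rows and columns of $F_\ell$. Let $\mathcal K$ be its symmetric adjacency matrix, with entries $|F_\ell(u,v)|$. Then $\|\mathcal K\|\le1/2$.

\begin{lemma}[Walk Weights]\label{lem:weights}
Let $\omega_0$ be a positive vector on the layered graph whose entries have ratios at most $n^{O(1)}$. In $\tO(S)$ time we can compute $\omega\ge\omega_0$ with $\|\omega\|\le2\|\omega_0\|$ and $\mathcal K\omega\le\omega$.
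\end{lemma}
\begin{proof}
Choose $r=O(\log n)$ with $2^{-r}\|\omega_0\|\le\min_v\omega_0(v)$, and set $\omega=\sum_{i<r}\mathcal K^i\omega_0$. Then $\mathcal K\omega=\omega-\omega_0+\mathcal K^r\omega_0\le\omega$.
\end{proof}

A \emph{forward walk} moves from $u\in V_{\ell-1}$ to $v\in V_\ell$ with probability $|F_\ell(u,v)|\,\omega_v/\omega_u$, and dies with the remaining probability. A \emph{backward walk} is defined symmetrically. After $\tO(S)$ preparation, each step takes $\tO(1)$ time. Let $\pi$ be a path through consecutive layers from $i\in V_0$ to $j\in V_\ell$. Let $a(\pi)$ be the product of the matrix entries along it, and call the sign of $a(\pi)$ the sign of the walk. The ratios of weights telescope, so
\begin{equation}\label{eq:path}
\Pr[\text{forward walk from $i$ follows }\pi]=|a(\pi)|\frac{\omega_j}{\omega_i},\qquad
\Pr[\text{backward walk from $j$ follows }\pi]=|a(\pi)|\frac{\omega_i}{\omega_j}.
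\end{equation}
In particular, $\sum_j\bar F_{ij}\omega_j\le\omega_i$ for $i\in V_0$, and $\sum_i\omega_i\bar F_{ij}\le\omega_j$ for $j\in V_h$.

\subsection{Key Techniques}
Apart from scalar concentration inequalities, we use four published results.

\begin{lemma}[Solvers and Sparsifiers, \cite{ST,SS}]\label{lem:solver}
Let $M$ be a Laplacian plus a nonnegative diagonal matrix, with $O(m)$ nonzeros, and let $b$ be in its range. In $\tO(m\log(1/\xi))$ time one can find, w.h.p., a vector $x$ with $\|x-M^+b\|_M\le\xi\|M^+b\|_M$. For $\eta\in(0,1)$, in $\tO(m+n/\eta^2)$ time one can find, w.h.p., a graph on $V$ with $\tO(n/\eta^2)$ edges whose Laplacian satisfies $(1-\eta)L\preceq L'\preceq(1+\eta)L$.
\end{lemma}
The nonzero eigenvalues of $L$ lie in $[n^{-2},n^{O(1)}]$. Hence the systems that we solve during preprocessing can be solved to any inverse-polynomial additive error in nearly linear time.

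\begin{lemma}[Padded Partitions, \cite{MPVX}]\label{lem:padded}
Given positive edge lengths on $G$, in $\tO(m)$ time one can find, w.h.p., $O(\log n)$ partitions of $V$ with the following properties in the shortest-path metric. Every part has diameter at most $1$. For some $\varrho=\Omega(1/\log n)$, every ball of radius $\varrho$ lies inside a part of at least one partition.
\end{lemma}

\begin{lemma}[$\ell_1$ Sketch, \cite{Indyk}]\label{lem:cauchy}
Draw $O(\log n)$ vectors with independent standard Cauchy entries. W.h.p.\ these entries are bounded by $n^{O(1)}$, and for a fixed $x$ the median absolute value of the inner products with $x$ lies in $[\frac12\|x\|_1,\frac32\|x\|_1]$. Thus, if the inner products are known to within $\zeta$, one obtains a number in $[\|x\|_1,\ 3\|x\|_1+4\zeta]$.
\end{lemma}

\begin{lemma}[Matrix Bernstein Inequality, \cite{Tropp}]\label{lem:bernstein}
Let $X_1,X_2,\dots$ be finitely many independent random matrices with $\|X_i\|\le\rho$. Suppose that $\sum_i\Ex X_iX_i^\top$ and $\sum_i\Ex X_i^\top X_i$ have norm at most $v$. Then w.h.p.\ $\|\sum_i(X_i-\Ex X_i)\|=O(\sqrt{v\log n}+\rho\log n)$.
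\end{lemma}

\section{Related Works}
We group earlier methods by how they use the graph. Table~\ref{tab:compare} lists representative bounds.

\subsection{Transition-Probabilities-Based Methods}
Sampling algorithms appear in~\cite{AKP,PLYG,YT}. Combining sampling with the push operation~\cite{ACL,BL} led to BiSPER~\cite{CWW} and to the algorithms in~\cite{YLLW,KWY}. Cui, Wei and Yang~\cite{CWY} proved \eqref{eq:known} and obtained running time $\tO(\gamma^{-4/3}\epsilon^{-2/3})$. They note that the PageRank algorithm of~\cite{LXYZ} would bring the time close to \eqref{eq:known}. Without any assumption on the gap, a local algorithm may need a linear number of accesses even at constant accuracy~\cite{CCP}.

\subsection{Sketch-Based Methods}
Spielman and Srivastava~\cite{SS} answer queries in $\tO(\epsilon^{-2})$ time after $\tO(m\epsilon^{-2})$ preprocessing. The dependence on $\epsilon$ was improved for general graphs in~\cite{JS,CGPSSW}. For expanders it was improved in~\cite{LS,DKS,YLLW}; in particular, Dwaraknath, Karmarkar and Sidford~\cite{DKS} obtain $\tO(m/\epsilon)$ preprocessing with $\tO(1)$ query time. Li and Yang~\cite{LY} precompute sparse potentials on general graphs and obtain a resistance sampler with an aggregate error guarantee over the edges. Goranci et al.~\cite{GKPZZ} support edge insertions. In all of these works, the accuracy is a parameter of the construction, and the cost of the construction grows at least polynomially with its inverse.

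\subsection{Laplacian-Solver-Based Methods}
A solver~\cite{ST} answers one query in $\tO(m)$ time. The solvers in~\cite{PS,KLPSS} represent an approximate inverse by a chain of at least logarithmically many sparse matrices. Such a chain does not directly give a sampling algorithm. The range of a walk estimator is governed by the product of the norms $\absn{\cdot}$ of the factors, so even a constant loss per factor becomes polynomial in $n$.

\begin{table}[t]
\centering
\caption{Time bounds, omitting logarithmic factors. Here $\mbar=m+n^{1+\delta}$ and $1\le k\le n$. The first two rows concern unweighted graphs with a known gap and show the term that is independent of $d$ and $m$.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Method & Preprocessing & Query & Error & $\epsilon$ chosen at query time\\
\midrule
BiSPER~\cite{CWW} & none & $\Lmax^{7/3}\epsilon^{-2/3}$ & absolute & yes\\
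Cui et al.~\cite{CWY} & none & $\gamma^{-4/3}\epsilon^{-2/3}$ & absolute & yes\\
Solver~\cite{ST} & none & $m$ & relative & yes\\
Random projection~\cite{SS} & $m\epsilon^{-2}$ & $\epsilon^{-2}$ & relative & no\\
Sketch for expanders~\cite{DKS} & $m\epsilon^{-1}$ & $1$ & relative & no\\
\midrule
Theorem~\ref{thm:index}(a) & $\mbar$ & $\epsilon^{-2}$ & relative & yes\\
Theorem~\ref{thm:tradeoff}(a) & $k\mbar$ & $1+(k\epsilon)^{-2}$ & relative & yes\\
Theorem~\ref{thm:tradeoff}(b) & $n\mbar$ (size $\mbar$) & $\epsilon^{-1}$ & relative & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Our Approach}
\subsection{High Level Idea}
We want to write $L^+$, in suitable coordinates, as a tame product with negligible error. Suppose that we have an approximate inverse with error $\eta$, and that walks through it lose a factor $\beta$. After $t$ steps of iterative refinement, the error is $\eta^t$ and the loss is $\beta^{O(t)}$. If $\beta$ is polynomial in $1/\eta$, this gives no useful bound. We therefore need an approximate inverse whose \emph{error is polynomially small} while its \emph{loss is only polylogarithmic}. A constant number of refinement steps then finishes the job.

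We first choose multiscale coordinates in which the true inverse $A$ satisfies $\absn{A}=\tO(1)$. Its large entries can be found with few Laplacian solves. The small entries cannot be dropped, because together they may have large spectral norm, as in the matrix $\frac1n\one\one^\top$. However, they leave a defect of small Frobenius norm. Substituting the defect equation into itself puts two copies of the defect next to each other. A product of two matrices of small Frobenius norm can be approximated by sampling few of its inner indices, and this sampling preserves the bounds on $\absn{\cdot}$. What remains is a problem of the same form whose dimension is smaller by a polynomial factor. The recursion thus ends after a constant number of rounds.

\subsection{Indexing Phase}
The coordinates are given by a synthesis matrix $\Phi\in\RR^{n\times N}$ and an analysis matrix $\Theta\in\RR^{N\times n}$, where $N=\tO(n)$ and $\Phi\Theta x$ equals $x$ up to a constant vector. They come from clustering nodes with similar PageRank-type vectors at $O(\log n)$ scales (Lemma~\ref{lem:frame}).

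Algorithm~\ref{alg:build} maintains the invariant $A\approx Z+AYW$. The matrix $Z$ is the finished part, and the number of columns of $Y$ measures what is left. Sums and products are stored as tame products and are not multiplied out. There are three subroutines:
\begin{itemize}[leftmargin=*]
\item \textsc{Heavy} finds the large entries of a matrix from matrix-vector products (Lemma~\ref{lem:heavy}).
\item \textsc{Flatten} approximates a tame product by one sparse matrix, so that cancellations between its terms actually take place (Lemma~\ref{lem:flatten}).
\item \textsc{Compress} reduces the inner dimension of a product of two explicit matrices (Lemma~\ref{lem:compress}).
\end{itemize}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Build-Index$(G,\delta,c)$}\label{alg:build}
$\eta\gets n^{-\delta/8}$; compute $\Phi$, $\Theta$ and $K=\Theta\Phi$ by Lemma~\ref{lem:frame}\;
$L'\gets$ sparsifier of $L$ with error $\eta$; $M\gets\Phi^\top L\Phi$; $M'\gets\Phi^\top L'\Phi$\;
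let $A$ denote $\Theta L'^+\Theta^\top$, applied to vectors with a solver\;
$Z\gets0$, $Y\gets I_N$, $W\gets I_N$\;
\While{\textnormal{true}}{
 $X\gets\textsc{Heavy}(AY,\eta^{-4})$; $D\gets K^\top Y-M'X$; $Z\gets Z+KXW$\;
 \lIf{$Y$ has at most $\eta^{-2}$ columns}{\textbf{break}}
 $Z\gets Z+ZDW$\;
 $(Y,H')\gets\textsc{Compress}(\textsc{Flatten}(D,\eta^2),\ \textsc{Flatten}(WD,\eta^2),\ \eta)$; $W\gets H'W$\;
}
\Return $\Phi$ and $F=Z\sum_{i=0}^{t-1}(I-MZ)^i$, where $t=\lceil16c/\delta\rceil$\;
\end{algorithm}

\subsection{Query Phase}\label{sec:query}
The index consists of $G$, $\Phi$, the product $F=\kappa F_1\cdots F_h$, and the weights of Lemma~\ref{lem:weights} for $\omega_0(v)=\sqrt{1+\deg(v)}$. Here $\deg(v)$ counts the neighbors of $v$ in the layered graph. Since $F$ has size $\tO(\mbar)$,
\begin{equation}\label{eq:omega}
\omega_v^2\ge1+\deg(v),\qquad \sum_v\omega_v^2=\tO(\mbar).
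\end{equation}
A query becomes the task of estimating $x^\top Fx$ for the sparse vector $x=\Phi^\top(e_s-e_t)$. We use two estimators.

\header{Two-Way Sampling.}
To estimate $x^\top Fy$ for nonzero $x,y$, flip a fair coin. On heads, draw $i\in V_0$ with probability $x_i^2/\|x\|^2$ and walk forward. On tails, draw $j\in V_h$ with probability $y_j^2/\|y\|^2$ and walk backward. If the walk dies, output $0$. If it joins $i\in V_0$ and $j\in V_h$ with sign $\sigma$, output
\begin{equation}\label{eq:twoway}
2\kappa\sigma x_iy_j\bigg/\left(\frac{x_i^2\,\omega_j}{\|x\|^2\omega_i}+\frac{y_j^2\,\omega_i}{\|y\|^2\omega_j}\right).
\end{equation}
Mixing the two directions in this way is an idea of Stahlke~\cite{Stahlke} from the simulation of quantum circuits.

\header{Signed Push.}
To estimate one entry $F_{ij}$, we use the bidirectional method of~\cite{BL,CWW} with signs. Algorithm~\ref{alg:push} pushes from $j$ with a budget $T\ge1$. We then run a forward walk $i=v_0,v_1,\dots$, let $\sigma_\ell$ be its sign after $\ell$ steps, and output
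\begin{equation}\label{eq:bi}
\hat f=q(i)+\omega_i\sum_{\ell\ge1}\sigma_\ell\,\frac{r^{(\ell)}(v_\ell)}{\omega_{v_\ell}},
\end{equation}
where the sum runs over the layers that the walk reaches. This is an unbiased estimate of $F_{ij}/\kappa$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Signed-Push$(j,T)$}\label{alg:push}
$r^{(h)}\gets e_j$, and $r^{(\ell)}\gets0$ for $\ell<h$\;
\For{$\ell=h,h-1,\dots,1$}{
 \ForEach{$v\in V_\ell$ with $|r^{(\ell)}(v)|>\omega_v\omega_j/T$}{
  $r^{(\ell-1)}\gets r^{(\ell-1)}+r^{(\ell)}(v)F_\ell e_v$; $r^{(\ell)}(v)\gets0$\;
 }
}
\Return the reserve $q=r^{(0)}$ and the residues $r^{(1)},\dots,r^{(h)}$\;
\end{algorithm}

\subsection{Theoretical Analysis}
In all statements, $G$ is a connected undirected graph with weights in $[1,n^{O(1)}]$, $\delta$ is fixed, and $\mbar=m+n^{1+\delta}$.

\begin{theorem}[Tame Factorization]\label{thm:factor}
Fix $c\ge1$. W.h.p., Algorithm~\ref{alg:build} runs in $\tO(\mbar)$ time and returns the following. The matrix $\Phi\in\RR^{n\times N}$ has $N=\tO(n)$ columns, $O(\log^3n)$ nonzeros per row, and $\absn{B\Phi}=\tO(1)$. The matrix $F$ is a tame product of size $\tO(\mbar)$. For all demands $b,b'$,
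\[
\big|b^\top\Phi F\Phi^\top b'-b^\top L^+b'\big|\le n^{-c}\|b\|_{L^+}\|b'\|_{L^+}
\qquad\text{and}\qquad
\|\Phi^\top b\|\le\tO(1)\,\|b\|_{L^+}.
\]
The number of factors and the hidden exponents depend on $\delta$ and $c$.
\end{theorem}

\begin{theorem}[One Index for Every Accuracy]\label{thm:index}
An index built in $\tO(\mbar)$ time is valid w.h.p., and then supports the following queries for all $\epsilon,p_f\in(0,1/2]$, each with failure probability at most $p_f$.
\begin{enumerate}[label=(\alph*)]
\item Any $R(s,t)$ is estimated to relative error $\epsilon$ in $\tO(\epsilon^{-2})$ time. More generally, for demands $b,b'$ with at most $r$ nonzeros, $b^\top L^+b'$ is estimated to within $\epsilon\|b\|_{L^+}\|b'\|_{L^+}$ in $\tO(r+\epsilon^{-2})$ time.
\item If $G$ is unweighted and $\{s,t\}$ is an edge, $R(s,t)$ is estimated to absolute error $\epsilon$ in a time whose average over the edges is $\tO((\mbar/m)^{2/3}\epsilon^{-2/3})$.
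\end{enumerate}
\end{theorem}

\begin{theorem}[More Preprocessing]\label{thm:tradeoff}
There are accuracy-independent indices with the following costs.
\begin{enumerate}[label=(\alph*)]
\item For any $1\le k\le n$: preprocessing time $\tO(k\mbar)$ and query time $\tO(1+(k\epsilon)^{-2})$.
\item Preprocessing time $\tO(n\mbar)$, size $\tO(\mbar)$, and query time $\tO(1/\epsilon)$.
\end{enumerate}
\end{theorem}

Because the samples have negligible bias, they can also be averaged over different pairs. This gives a fast algorithm for the Kirchhoff index, for which generic trace estimation~\cite{MMMW} takes $\tO(m/\epsilon)$ time.

\begin{corollary}[Kirchhoff Index]\label{cor:kirchhoff}
The sum $\sum_{s<t}R(s,t)$ can be estimated to relative error $\epsilon$, w.h.p., in total time $\tO(\mbar+\epsilon^{-2})$.
\end{corollary}

Appendix~\ref{app:factor} proves Theorem~\ref{thm:factor}, and Appendix~\ref{app:query} derives the other three statements from it.

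\subsection{Discussions on Lower Bounds and Comparison with Other Methods}
Our bounds are consistent with \eqref{eq:known} because the preprocessing reads the whole graph. Once it has done so, the gap plays no role. For instance, any $\epsilon^2\mbar$ pairs can be answered to relative error $\epsilon$ within the time needed to build the index. Theorem~\ref{thm:index}(a) attains on every graph the rate $\epsilon^{-2}$ that algorithms without an index cannot beat on expanders~\cite[Corollary A.3]{CWY}, and Theorem~\ref{thm:tradeoff}(b) goes below that rate.

We do not prove that either exponent is optimal among indexed algorithms. Theorem~\ref{thm:index}(b) bounds an average over edges, and individual edges may be slower. Unlike BiSPER, our index does not answer queries for truncated ER. Finally, each round of Algorithm~\ref{alg:build} raises our norm bounds to a constant power, so the hidden exponents grow exponentially with $1/\delta$. The results are therefore theoretical, and we report no experiments.

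\section{Conclusion}
After $\tO(m+n^{1+\delta})$ preprocessing, effective resistances in any connected undirected graph with polynomially bounded weights can be estimated by walks of constant length, at an accuracy chosen only when the query arrives. Two questions remain open. Can the preprocessing time be reduced to $\tO(m)$ on sparse graphs? And can the query time $\tO(1/\epsilon)$ be reached with $\tO(m+n^{1+\delta})$ preprocessing?

\begin{thebibliography}{99}\small
\bibitem{ACL} R.~Andersen, F.~Chung, K.~Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
\bibitem{AKP} A.~Andoni, R.~Krauthgamer, Y.~Pogrow. On solving linear systems in sublinear time. ITCS 2019.
\bibitem{BL} S.~Banerjee, P.~Lofgren. Fast bidirectional probability estimation in Markov models. NIPS 2015.
\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, A.~Yadin. Disorder, entropy and harmonic functions. Ann.\ Probab., 2015.
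\bibitem{BPX} J.~Bramble, J.~Pasciak, J.~Xu. Parallel multilevel preconditioners. Math.\ Comp., 1990.
\bibitem{CCP} D.~Cai, X.~Chen, P.~Peng. Effective resistances in non-expander graphs. ESA 2023.
\bibitem{CKMST} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman, S.-H.~Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
\bibitem{CGPSSW} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.
\bibitem{CM} G.~Cormode, S.~Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. ACM TODS, 2005.
\bibitem{CWW} G.~Cui, H.~Wang, Z.~Wei. Mixing time matters: accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513, 2025.
\bibitem{CWY} G.~Cui, Z.~Wei, M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
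\bibitem{DKS} R.~V.~Dwaraknath, I.~Karmarkar, A.~Sidford. Towards optimal effective resistance estimation. arXiv:2306.14820, 2023.
\bibitem{GHRSS} G.~Goranci, M.~Henzinger, H.~R\"acke, S.~Sachdeva, A.~R.~Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. ITCS 2024.
\bibitem{GKPZZ} G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, G.~Z\"ocklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.
\bibitem{GNS} O.~Gurel-Gurevich, A.~Nachmias, S.~Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem{Indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J.~ACM, 2006.
\bibitem{JS} A.~Jambulapati, A.~Sidford. Efficient $\tO(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA 2018.
\bibitem{KWY} T.~C.~Kwok, Z.~Wei, M.~Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.
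\bibitem{KLPSS} R.~Kyng, Y.~T.~Lee, R.~Peng, S.~Sachdeva, D.~Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
\bibitem{LS} L.~Li, S.~Sachdeva. A new approach to estimating effective resistances and counting spanning trees in expander graphs. SODA 2023.
\bibitem{LXYZ} R.-H.~Li, Q.~Xu, Y.~Yang, J.~Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem{LY} R.-H.~Li, Y.~Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.
\bibitem{MMMW} R.~Meyer, C.~Musco, C.~Musco, D.~Woodruff. Hutch++: optimal stochastic trace estimation. SOSA 2021.
\bibitem{MPVX} G.~Miller, R.~Peng, A.~Vladu, S.~C.~Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
\bibitem{PLYG} P.~Peng, D.~Lopatta, Y.~Yoshida, G.~Goranci. Local algorithms for estimating effective resistance. KDD 2021.
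\bibitem{PS} R.~Peng, D.~Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.
\bibitem{RV} M.~Rudelson, R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. J.~ACM, 2007.
\bibitem{SRS} A.~Schild, S.~Rao, N.~Srivastava. Localization of electrical flows. SODA 2018.
\bibitem{SS} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. SIAM J.~Comput., 2011.
\bibitem{ST} D.~Spielman, S.-H.~Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J.~Matrix Anal.\ Appl., 2014.
\bibitem{Stahlke} D.~Stahlke. Quantum interference as a resource for quantum speedup. Phys.\ Rev.~A, 2014.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\bibitem{YT} R.~Yang, J.~Tang. Efficient estimation of pairwise effective resistance. arXiv:2312.06123, 2023.
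\bibitem{YLLW} Y.~Yang, R.-H.~Li, M.~Liao, G.~Wang. Improved algorithms for effective resistance computation on graphs. arXiv:2507.04674, 2025.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:factor}}\label{app:factor}
We prove a localization inequality, construct the coordinates, analyze the three subroutines, and then follow Algorithm~\ref{alg:build}.

\subsection{Localization}
Schild, Rao and Srivastava~\cite{SRS} proved that $\absn{\Pi}=O(\log^2n)$. The heat-kernel entropy argument below follows the sharpening by Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS}. We need it for the edges of any graph that is spectrally dominated by $G$.

\begin{lemma}[Localization]\label{lem:local}
Let $L$ be the Laplacian of any connected weighted graph on $V$. Let $B_0$ be the incidence matrix of a weighted multigraph on $V$ with $B_0^\top B_0\preceq\beta L$. Then $\absn{B_0L^+B_0^\top}\le4\beta\ln n$.
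\end{lemma}
\begin{proof}
It suffices to bound $z^\top|B_0L^+B_0^\top|z$ for a unit vector $z\ge0$ indexed by the edges of the multigraph. Define the probability vector $\pi(v)=\frac1{2n}+\frac14\sum_{e\ni v}z_e^2$, let $D_\pi=\operatorname{diag}(\pi)$, and put $k_t=\exp(-tD_\pi^{-1}L)D_\pi^{-1}$. For $t>0$ this matrix is symmetric and has positive entries. Moreover, $k_t\pi=\one$, $k_{2t}=k_tD_\pi k_t$, and $k_t\to\one\one^\top$ exponentially fast. For a demand $b'$, the vector $\int_0^\infty k_tb'\,dt$ solves $Ly=b'$. Hence, for demands $b,b'$,
\[
b^\top L^+b'=2\int_0^\infty\sum_{a\in V}\pi(a)\,(b^\top f_{t,a})(b'^\top f_{t,a})\,dt,\qquad f_{t,a}=k_te_a .
\]
Applying this to the rows of $B_0$ gives
\[
z^\top|B_0L^+B_0^\top|z\le2\int_0^\infty\sum_a\pi(a)\big(z^\top|B_0f_{t,a}|\big)^2dt .
\]
Write $f=f_{t,a}$ and factor $f_u-f_v=(\sqrt{f_u}+\sqrt{f_v})(\sqrt{f_u}-\sqrt{f_v})$. By Cauchy--Schwarz and $\pi^\top f=1$,
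\[
\big(z^\top|B_0f|\big)^2\le\Big(\sum_{e=uv}2z_e^2(f_u+f_v)\Big)\|B_0\sqrt f\|^2\le8\beta\,\sqrt f^{\,\top}L\sqrt f\le2\beta\,f^\top L\ln f .
\]
The last step uses $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$. Now $f^\top L\ln f=-\frac{d}{dt}\sum_v\pi(v)f_v\ln f_v$, and this sum goes from $\ln(1/\pi(a))$ at $t=0$ to $0$ at $t=\infty$. The total is therefore at most $4\beta\sum_a\pi(a)\ln(1/\pi(a))\le4\beta\ln n$.
\end{proof}

\subsection{Multiscale Coordinates}
The construction is modeled on multilevel frames for finite elements~\cite{BPX}. Entropy is used to compare walks from adjacent nodes as in~\cite{BDKY}, and $\ell_1$ sketches are combined with a solver as in~\cite{GHRSS}.

\begin{lemma}[Coordinates]\label{lem:frame}
In $\tO(m)$ time we can construct, w.h.p., matrices $\Phi\in\RR^{n\times N}$ and $\Theta\in\RR^{N\times n}$ with $N=\tO(n)$ such that:
\begin{enumerate}[label=(F\arabic*)]
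\item $\Phi$ is explicit, each row has $O(\log^3n)$ nonzeros, and each column $\phi$ has $\En(\phi)=\tO(1)$.
\item $\Theta\one=0$, and $\Phi\Theta x-x$ is a constant vector for every $x$. Also $\|\Theta\|\le n^{O(1)}$, and $\Theta$ and $\Theta^\top$ can be applied in $\tO(n)$ time.
\item $K=\Theta\Phi$ is given as a tame product of size $\tO(n)$.
\item $\absn{\Theta L'^+\Theta^\top}=\tO(1)$ for every graph Laplacian $L'\succeq L/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: clusters.}
Let $\alpha_0$ be the largest weighted degree, let $\alpha_j=2^{-j}\alpha_0$, and let $j^*=O(\log n)$ be the first index with $\alpha_{j^*}\le n^{-3}$. The matrix $P_j=\alpha_j(L+\alpha_jI)^{-1}$ is symmetric and stochastic, with positive entries. Define the metric $\Delta_j(u,v)=\|P_j(e_u-e_v)\|_1$.

Fix $\zeta=n^{-O(1)}$ with $2\zeta^2\alpha_0\le\alpha_{j^*}$. For $1\le j\le j^*$, apply $P_j$ to $O(\log n)$ Cauchy vectors. By Lemmas~\ref{lem:solver} and~\ref{lem:cauchy}, this gives edge lengths $\lambda_j$ with
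\[
\max\{\Delta_j(u,v),\zeta\}\le\lambda_j(uv)\le3\Delta_j(u,v)+\zeta .
\]
Set $\lambda_0(uv)=1$. For each level $j$ we build a family $\mathcal C_j$ of node sets, called clusters, and functions $\chi_C\ge0$ that vanish outside $C$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $\sum_{C\in\mathcal C_j}\chi_C=\one$, and each node lies in $O(\log n)$ clusters of $\mathcal C_j$;
\item $\Delta_j(u,v)\le1$ whenever $u,v\in C\in\mathcal C_j$;
\item $|\chi_C(u)-\chi_C(v)|\le O(\log^2n)\,\lambda_j(uv)$ for every edge $uv$ and every $C\in\mathcal C_j$.
\end{enumerate}
Level $0$ consists of the singletons with their indicator functions. Level $j^*$ consists of $V$ with $\chi_V=\one$. There (P2) holds because $\Delta_{j^*}(u,v)\le\sqrt{2n}\,\alpha_{j^*}n^2\le1$.

At every other level, take all parts produced by Lemma~\ref{lem:padded} for the lengths $\lambda_j$. Parts from different partitions or levels count as different clusters. Property (P2) follows from the triangle inequality. Put $\theta_C(v)=\min\{\varrho,\operatorname{dist}(v,V\setminus C)\}$ and $\chi_C=\theta_C/\sum_{C'\in\mathcal C_j}\theta_{C'}$. Each $\theta_C$ is $1$-Lipschitz and is found by Dijkstra's algorithm on the edges incident to $C$. The denominator is at least $\varrho$ and changes by $O(\log n)\lambda_j(uv)$ across an edge. This gives (P1) and (P3).

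\emph{Step 2: a bounded potential.}
Define positive vectors $g_j(v)=\sum_uw_{uv}\lambda_j(uv)^2$ and $\mu_j=g_{j-1}+g_j+g_{j+1}$, omitting levels outside $[0,j^*]$. We claim that
\begin{equation}\label{eq:green}
\psi_j:=(L+\alpha_jI)^{-1}\mu_j\le O(\log n)\,\one .
\end{equation}
Fix a level $i\ge1$ with $|i-j|\le1$, so that $\alpha_j\ge\alpha_i/2$. Let $p_v$ be row $v$ of $P_i$, and let $\mathrm{Ent}(v)\in[0,\ln n]$ be its entropy. We have
\[
\mathrm{Ent}(v)-\mathrm{Ent}(u)=-\sum_a(p_v(a)-p_u(a))\ln p_v(a)+\mathrm{KL}(p_u\,\|\,p_v).
\]
Multiply by $w_{uv}$, sum over $u$, and use $LP_i=\alpha_i(I-P_i)$ and Pinsker's inequality:
\[
(L\,\mathrm{Ent})(v)=\alpha_i\ln\frac1{p_v(v)}-\alpha_i\mathrm{Ent}(v)+\sum_uw_{uv}\mathrm{KL}(p_u\,\|\,p_v)\ge-\alpha_i\mathrm{Ent}(v)+\tfrac12\hat g(v),
\]
where $\hat g(v)=\sum_uw_{uv}\Delta_i(u,v)^2$. Since $\alpha_j(\mathrm{Ent}(v)+\ln n)\ge\alpha_i\mathrm{Ent}(v)$, it follows that $(L+\alpha_jI)(\mathrm{Ent}+\one\ln n)\ge\hat g/2$. The matrix $(L+\alpha_jI)^{-1}$ is nonnegative, so $(L+\alpha_jI)^{-1}\hat g\le(4\ln n)\one$.

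By the choice of $\zeta$, we have $g_i\le18\hat g+\alpha_{j^*}\one$. Also $(L+\alpha_jI)^{-1}\one=\one/\alpha_j$, so $g_i$ contributes $O(\log n)$ to \eqref{eq:green}. The term $g_0\le\alpha_0\one$ occurs only for $j\le1$ and contributes at most $2$. This proves the claim.

\emph{Step 3: a Poincar\'e inequality.}
For $C\in\mathcal C_j$, let $\bar x_C$ be the $\mu_j$-weighted mean of $x$ on $C$. Define a matrix $\Gamma$, with one row for each pair $(v,C)$ such that $v\in C$, by
\[
(\Gamma x)_{v,C}=\sqrt{\mu_j(v)}\,(x_v-\bar x_C)\qquad(C\in\mathcal C_j).
\]
We claim that
\begin{equation}\label{eq:poincare}
\|\Gamma x\|^2\le O(\log^3n)\,\En(x).
\end{equation}
Fix a level and drop the subscript $j$. Squares of vectors are entrywise. Let $z=Px$ and
\[
\sigma(v)^2=\sum_aP(v,a)(x_a-x_v)^2=(Px^2-z^2)(v)+(x_v-z_v)^2 .
\]
We bound the $\mu$-weighted sum of each of the two terms. From $Lz=\alpha(x-z)$ we get
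\[
\big((L+\alpha I)(Px^2-z^2)\big)(v)=\alpha(x_v-z_v)^2+\sum_uw_{uv}(z_u-z_v)^2=:\rho(v)\ge0 .
\]
The vector $z$ minimizes $\En(z)+\alpha\|x-z\|^2$, so $\one^\top\rho\le2\En(x)$. By \eqref{eq:green}, $\mu^\top(Px^2-z^2)=\psi^\top\rho\le O(\log n)\En(x)$.

For the second term, put $y=x-z=(L+\alpha I)^{-1}Lx$. Since $\mu=(L+\alpha I)\psi$ and $\psi>0$,
\[
\sum_v\frac{\mu(v)y_v^2}{\psi_v}=\sum_{uv\in E}w_{uv}(\psi_u-\psi_v)\Big(\frac{y_u^2}{\psi_u}-\frac{y_v^2}{\psi_v}\Big)+\alpha\|y\|^2\le y^\top(L+\alpha I)y\le\En(x).
\]
The first inequality is AM--GM on each edge, and the second is $L(L+\alpha I)^{-1}L\preceq L$. Using \eqref{eq:green} again, we conclude that $\sum_v\mu(v)\sigma(v)^2\le O(\log n)\En(x)$.

If $u,v\in C$, then $\sum_a\min\{P(u,a),P(v,a)\}\ge1/2$ by (P2). Summing $(x_u-x_v)^2\le2(x_u-x_a)^2+2(x_v-x_a)^2$ against these minima gives $(x_u-x_v)^2\le4\sigma(u)^2+4\sigma(v)^2$. Therefore
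\[
\sum_{v\in C}\mu(v)(x_v-\bar x_C)^2=\frac1{2\mu(C)}\sum_{u,v\in C}\mu(u)\mu(v)(x_u-x_v)^2\le4\sum_{v\in C}\mu(v)\sigma(v)^2 .
\]
Summing over clusters, using (P1), and then over levels proves \eqref{eq:poincare}.

\emph{Step 4: (F1) and (F2).}
There is one coordinate for each pair $a=(C,C')\in\mathcal C_j\times\mathcal C_{j+1}$ with $C\cap C'\ne\emptyset$. Let $\nu_j=g_j+g_{j+1}$ and $m_a=\sum_{v\in C\cap C'}\nu_j(v)$. Define column $a$ of $\Phi$ and row $a$ of $\Theta$ by
\[
\phi_a=\chi_C\chi_{C'}/\sqrt{m_a},\qquad(\Theta x)_a=\sqrt{m_a}\,(\bar x_C-\bar x_{C'}).
\]
Each node lies in $O(\log^3n)$ of the sets $C\cap C'$, so $N=\tO(n)$. The function $\chi_C\chi_{C'}$ changes only across edges with an endpoint in $C\cap C'$. By (P3), it changes there by $\tO(\lambda_j(uv)+\lambda_{j+1}(uv))$. Hence $\En(\chi_C\chi_{C'})=\tO(m_a)$, which proves (F1). By (P1),
\[
\Phi\Theta x=\sum_{j<j^*}\Big(\sum_{C\in\mathcal C_j}\bar x_C\chi_C-\sum_{C'\in\mathcal C_{j+1}}\bar x_{C'}\chi_{C'}\Big)=x-\bar x_V\one .
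\]
The map $\Theta$ takes cluster means and then scaled differences. Each of these two maps has $\tO(n)$ polynomially bounded nonzeros. This proves (F2).

\emph{Step 5: (F3).}
Averaging $\bar x_C-\bar x_{C'}=(x_v-\bar x_{C'})-(x_v-\bar x_C)$ over $v\in C\cap C'$ with weights $\nu_j$ gives
\[
(\Theta x)_a=\sum_{v\in C\cap C'}\frac{\nu_j(v)}{\sqrt{m_a}}\left(\frac{(\Gamma x)_{v,C'}}{\sqrt{\mu_{j+1}(v)}}-\frac{(\Gamma x)_{v,C}}{\sqrt{\mu_j(v)}}\right).
\]
Thus $\Theta=J\Gamma$ for an explicit matrix $J$. Its rows have squared norm at most $2$, because $\nu_j\le\min\{\mu_j,\mu_{j+1}\}$. Its columns have $O(\log n)$ nonzeros. By \eqref{eq:schur}, $\absn{J}=\tO(1)$.

It remains to factor $\Gamma\Phi$. For $C\in\mathcal C_j$, let $\tau_{C,a}$ be the $\mu_j$-mean of $\phi_a$ on $C$ if $\phi_a$ is nonzero on more than half of the $\mu_j$-mass of $C$. Otherwise let $\tau_{C,a}=0$. By the row sparsity of $\Phi$, each cluster has only $\tO(1)$ nonzero values $\tau_{C,a}$. So the matrix
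\[
\Xi_{(v,C),a}=\sqrt{\mu_j(v)}\,(\phi_a(v)-\tau_{C,a})
\]
has $\tO(1)$ nonzeros per row and can be computed in $\tO(n)$ time. If a function vanishes on at least half of the mass, then by Cauchy--Schwarz its second moment is at most twice its variance. Hence column $a$ of $\Xi$ has squared norm at most $2\|\Gamma\phi_a\|^2=\tO(1)$, by \eqref{eq:poincare} and (F1). By \eqref{eq:schur}, $\absn{\Xi}=\tO(1)$.

Let $Q$ have one column for each cluster, with entries $Q_{(v,C),C}=\sqrt{\mu_j(v)/\mu_j(C)}$. Then $\absn{Q}=1$, and $I-QQ^\top$ removes the weighted mean within each cluster. Therefore $K=J(I-QQ^\top)\Xi$, which proves (F3).

\emph{Step 6: (F4).}
For the analysis only, form a multigraph with an edge of weight $\mu_j(u)\mu_j(v)/\mu_j(C)$ for each $C\in\mathcal C_j$ and each ordered pair $(v,u)$ of distinct nodes in $C$. Its incidence matrix satisfies $\|B_0x\|^2=2\|\Gamma x\|^2$, so $B_0^\top B_0\preceq\tO(1)L'$ by \eqref{eq:poincare}. Moreover,
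\[
(\Gamma x)_{v,C}=\sum_{u\in C\setminus\{v\}}\sqrt{\mu_j(u)/\mu_j(C)}\;(B_0x)_{v,u,C}.
\]
So $\Gamma=J_0B_0$, where $J_0$ has one nonzero per column and rows of norm at most $1$. By \eqref{eq:schur} and Lemma~\ref{lem:local},
\[
\absn{\Theta L'^+\Theta^\top}\le\absn{J}^2\,\absn{J_0}^2\,\absn{B_0L'^+B_0^\top}=\tO(1).\qedhere
\]
\end{proof}

\subsection{The Three Subroutines}
The first subroutine applies the heavy-hitter technique of~\cite{CM} to all rows of a matrix at once.

\begin{lemma}[\textsc{Heavy}]\label{lem:heavy}
Let $H\in\RR^{N\times p}$ with $p\le N$ and $\absn{H}=\tO(1)$, and let $1\le k\le n$. Suppose that $Hy$ can be computed to any inverse-polynomial additive error whenever $\|y\|\le n^{O(1)}$. With $\tO(k)$ such products and $\tO(Nk)$ further time, we can find, w.h.p., a matrix $X$ with $\tO(Nk)$ nonzeros such that $|X|\le2|H|$ and $\fro{H-X}^2=\tO(p/k)$.
\end{lemma}
\begin{proof}
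A product $Hy$ reveals the inner product of $y$ with every row. We compute these to within $\zeta=1/(k\sqrt N)$ and describe how to decode one row $x$. Lemma~\ref{lem:cauchy} yields a number $\tau$ with
\[
\|x\|_1/k+\zeta\le\tau\le3\|x\|_1/k+5\zeta .
\]
Hash the $p$ indices uniformly into $\lceil10k\rceil$ buckets. For each bucket, measure the sum of $x$ over it. For each bucket and each bit position, also measure the sum over the indices in the bucket that have this bit set. Repeat with $O(\log n)$ independent hash functions.

Fix an index $u$. By Markov's inequality, in each repetition the other indices in its bucket have $\ell_1$ mass at most $\|x\|_1/k$ with probability at least $0.9$. In that case the bucket sum is within $\tau$ of $x_u$. If also $|x_u|>2\tau$, then a bit measurement exceeds $\tau$ in absolute value exactly when that bit of $u$ is set. Decode one candidate index from every bucket by this rule. W.h.p.\ the $\tO(k)$ candidates include all $u$ with $|x_u|>2\tau$, and for every $u$ the median of its bucket sums is within $\tau$ of $x_u$.

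Let $\hat x_u$ be this median if $u$ is a candidate and the median exceeds $2\tau$ in absolute value. Otherwise let $\hat x_u=0$. A retained index has $|\hat x_u-x_u|\le\tau<|x_u|$, and a discarded one has $|x_u|\le3\tau$. Thus $|\hat x_u-x_u|\le\min\{|x_u|,3\tau\}$. It follows that $|\hat x|\le2|x|$ and
\[
\|x-\hat x\|^2\le3\tau\|x\|_1=O(\|x\|_1^2/k+\zeta\|x\|_1).
\]
Over all rows, $\sum\|x\|_1^2=\|\,|H|\one\|^2=\tO(p)$ and hence $\sum\|x\|_1=\tO(\sqrt{Np})$. The Frobenius bound follows.
\end{proof}

In the next lemma, the size of the output depends on the dimensions of the product and not on its size. This keeps the sizes from compounding over the rounds.

\begin{lemma}[\textsc{Flatten}]\label{lem:flatten}
Let $F$ be a tame product of size $S$ with at most $N$ rows and columns, and let $\xi\in(0,1)$. In $\tO(S+N/\xi^2)$ time we can find, w.h.p., an explicit matrix $\tilde F$ with $\tO(N/\xi^2)$ nonzeros such that $\|\tilde F-F\|\le\xi$ and $\absn{\tilde F}=\tO(1)$.
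\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:weights} with $\omega_0=1$ on $V_0\cup V_h$ and $\omega_0=S^{-1/2}$ on the other layers. Then $\|\omega\|^2=O(N)$. Let $q=C\kappa^2\xi^{-2}\log n$ for a large constant $C$. From each $i\in V_0$ run $n_i=\lceil q\omega_i^2\rceil$ forward walks, which is $O(qN)$ walks in all. A walk that reaches $j\in V_h$ with sign $\sigma$ contributes the matrix
\[
\sigma\,\frac{\kappa\,\omega_i}{n_i\,\omega_j}\,e_ie_j^\top .
\]
Let $\tilde F$ be the sum of the contributions. By \eqref{eq:path}, $\Ex\tilde F=F$. A contribution at position $(i,j)$ has norm at most $\kappa/(q\omega_i\omega_j)\le\kappa/q$. Both second-moment matrices in Lemma~\ref{lem:bernstein} are diagonal. The entry for row $i$ is at most
\[
\sum_j\kappa\bar F_{ij}\cdot\frac{\kappa}{q\omega_i\omega_j}\le\frac{\kappa^2}q\sum_j\bar F_{ij}\frac{\omega_j}{\omega_i}\le\frac{\kappa^2}{q},
\]
and the same bound holds for columns. Hence $\|\tilde F-F\|\le\xi$ w.h.p. The same argument shows that the sum of the contributions without their signs is within $\xi$ of $\kappa\bar F$. That sum dominates $|\tilde F|$, so $\absn{\tilde F}\le\kappa+1$.
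\end{proof}

The last subroutine is length-squared sampling~\cite{RV}. We apply its analysis both to the matrices and to their absolute values.

\begin{lemma}[\textsc{Compress}]\label{lem:compress}
Let $D$ and $H$ be explicit matrices such that $DH$ is defined and $\absn{D},\absn{H}\le\beta$, where $1\le\beta=\tO(1)$. Let $\eta\in(0,1)$. In linear time we can select and rescale columns of $D$ and the corresponding rows of $H$ so that, w.h.p., the resulting matrices $D',H'$ satisfy $\|D'H'-DH\|\le\eta$ and $\absn{D'},\absn{H'}\le2\beta$, and their inner dimension is $\tO\big(1+\eta^{-2}(\fro{D}^2+\fro{H}^2)\big)$.
\end{lemma}
\begin{proof}
Let $y_u$ be column $u$ of $D$ stacked on the transpose of row $u$ of $H$. Then $\|\sum_uy_uy_u^\top\|\le2\beta^2$. Let $q=C\beta^2\eta^{-2}\log n$. Keep each $u$ independently with probability $\pi_u=\min\{1,q\|y_u\|^2\}$, and scale the kept column and row by $\pi_u^{-1/2}$. The bound on the inner dimension is a Chernoff bound.

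Consider the sum of $y_uy_u^\top/\pi_u$ over the kept indices. Its random terms, those with $0<\pi_u<1$, have norm at most $1/q$. Their second moments sum to a matrix of norm at most $2\beta^2/q$. By Lemma~\ref{lem:bernstein}, the sum is within $\eta$ of $\sum_uy_uy_u^\top$. The off-diagonal blocks of these two sums are $D'H'$ and $DH$.

The same argument applies to the vectors $|y_u|$, which have the same lengths. The diagonal blocks then give $\absn{D'}^2,\absn{H'}^2\le\beta^2+\eta$.
\end{proof}

\subsection{The Recursion}
\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We use the notation of Algorithm~\ref{alg:build}. Let $U=B\Phi$. By (F1) and \eqref{eq:schur}, $\absn{U}=\tO(1)$. So $M=U^\top U$ is a tame product of size $\tO(m)$. In the same way, $M'$ is a tame product of size $\tO(n\eta^{-2})$. By (F4), $\absn{A}=\tO(1)$.

Property (F2) gives $L'\Phi\Theta=L'$, $\Theta L'^+L'=\Theta$ and $\Theta\Phi\Theta=\Theta$. Hence $AM'=K$ and $KA=A$. As $A$ and $M'$ are symmetric, we have
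\begin{equation}\label{eq:identities}
AM'=K,\qquad M'A=K^\top,\qquad AK^\top=A .
\end{equation}

\emph{The invariant.} We show that the following holds at the start of each round. The matrix $Y\in\RR^{N\times p}$ is explicit, with $p\le N$ and $\absn{Y}=\tO(1)$. The matrices $Z$ and $W$ are tame products. All three have size $\tO(n\eta^{-4})$, and
\begin{equation}\label{eq:invariant}
A=Z+AYW+\Delta,\qquad\|\Delta\|=\tO(\eta).
\end{equation}
This is true initially, with $\Delta=0$. We will also see that each completed round multiplies $p$ by at most $\eta$. So there are $O(1/\delta)$ rounds, and it is harmless that the hidden constants and exponents grow from one round to the next.

\emph{Removing the large entries.} Apply Lemma~\ref{lem:heavy} to $AY$ with $k=\eta^{-4}$. We get $\absn{X}=\tO(1)$ and $\fro{AY-X}^2=\tO(p\eta^4)$. Thus $D=K^\top Y-M'X$ and $Z_1=Z+KXW$ are tame products of size $\tO(n\eta^{-4})$. By \eqref{eq:identities},
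\[
D=M'(AY-X)\qquad\text{and}\qquad AD=AY-KX .
\]
The first identity gives $\fro{D}^2=\tO(p\eta^4)$. The second turns \eqref{eq:invariant} into
\begin{equation}\label{eq:defect}
A=Z_1+ADW+\Delta .
\end{equation}
If $p\le\eta^{-2}$, then $\|D\|\le\fro{D}=\tO(\eta)$, and the loop ends with $\|A-Z_1\|=\tO(\eta)$.

\emph{Reducing the dimension.} Suppose that $p>\eta^{-2}$. Substitute \eqref{eq:defect} for the occurrence of $A$ on its own right-hand side:
\begin{equation}\label{eq:square}
A=(Z_1+Z_1DW)+A\,\big[D\cdot(WD)\big]\,W+\Delta(I+DW).
\end{equation}
Both $D$ and $WD$ are tame products with $p$ columns and squared Frobenius norm $\tO(p\eta^4)$. Lemma~\ref{lem:flatten} with $\xi=\eta^2$ replaces them by explicit matrices $\tilde D$ and $\tilde H$ with $\tO(n\eta^{-4})$ nonzeros and polylogarithmic $\absn{\cdot}$. Each of the two errors has rank at most $p$, and hence Frobenius norm at most $\eta^2\sqrt p$. So $\fro{\tilde D}^2+\fro{\tilde H}^2=\tO(p\eta^4)$ as well.

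Lemma~\ref{lem:compress} now gives matrices $D',H'$ with polylogarithmic $\absn{\cdot}$ and $\|D'H'-D(WD)\|=\tO(\eta)$. Their inner dimension is $\tO(1+p\eta^2)$. This is at most $\eta p$, because $p\eta^2>1$ and $n$ is large. By \eqref{eq:square}, the invariant holds for the new triple $(Z_1+Z_1DW,\ D',\ H'W)$.

\emph{Running time.} The coordinates and the sparsifier take $\tO(m+n\eta^{-2})$ time. A product of $AY$ with a vector takes $\tO(n\eta^{-4})$ time, including one solve in $L'$. Each round uses $\tO(\eta^{-4})$ such products, and they dominate its cost. The loop therefore takes $\tO(n\eta^{-8})=\tO(n^{1+\delta})$ time.

\emph{High accuracy.} We now have a tame product $Z$ with $\|A-Z\|=\tO(\eta)$. By (F2), $U\Theta=B$, so $UAU^\top=BL'^+B^\top$. This matrix is within $2\eta$ of $\Pi$. Hence $\Pi_Z=UZU^\top$ satisfies $\|\Pi-\Pi_Z\|\le\tO(\eta)\le\sqrt\eta$. Also $\Pi\Pi_Z=\Pi_Z\Pi=\Pi_Z$.

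Since $t$ is a constant, $F=Z\sum_{i<t}(I-MZ)^i$ is a tame product of size $\tO(\mbar)$. From $(I-MZ)U^\top=U^\top(I-\Pi_Z)$ we get
\[
UFU^\top=\Pi_Z\sum_{i<t}(I-\Pi_Z)^i=I-(I-\Pi_Z)^t=\Pi-(\Pi-\Pi_Z)^t .
\]
Thus $\|UFU^\top-\Pi\|\le\eta^{t/2}\le n^{-c}$.

For demands $b,b'$, let $f=BL^+b$ and $f'=BL^+b'$. Then $\Phi^\top b=U^\top f$, $\|f\|=\|b\|_{L^+}$ and $f^\top\Pi f'=b^\top L^+b'$. Both inequalities of the theorem follow.
\end{proof}

\section{Proofs of Theorems~\ref{thm:index} and~\ref{thm:tradeoff} and Corollary~\ref{cor:kirchhoff}}\label{app:query}
We apply Theorem~\ref{thm:factor} with $c=4$ and call the index valid if its conclusions hold.

If $\epsilon<n^{-3}$, we answer a query with the solver of Lemma~\ref{lem:solver}, taking a median of $O(\log(1/p_f))$ runs. This costs $\tO(m)$, which is within every claimed bound because $m\le n^2\le\min\{\epsilon^{-2/3},(n\epsilon)^{-2}\}$. For the corollary, $n$ solves suffice in this case, and $nm\le\epsilon^{-2}$. From now on we assume $\epsilon\ge n^{-3}$, so the error $n^{-4}$ of the factorization is at most $\epsilon/2$.

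\begin{lemma}[Two-Way Sampling]\label{lem:twoway}
The estimator \eqref{eq:twoway} has mean $x^\top Fy$ and absolute value at most $\kappa\|x\|\|y\|$.
\end{lemma}
\begin{proof}
By \eqref{eq:path}, a complete path $\pi$ from $i$ to $j$ is drawn with probability $|a(\pi)|/2$ times the denominator in \eqref{eq:twoway}. It therefore contributes $\kappa x_ia(\pi)y_j$ to the mean, and these contributions sum to $x^\top Fy$. By AM--GM, the denominator is at least $2|x_iy_j|/(\|x\|\|y\|)$.
\end{proof}

\begin{lemma}[Signed Push]\label{lem:push}
Signed-Push$(j,T)$ takes $\tO(T)$ time. The estimator \eqref{eq:bi} satisfies
\[
\Ex\hat f=\frac{F_{ij}}{\kappa},\qquad|\hat f-q(i)|\le\frac{h\,\omega_i\omega_j}{T},\qquad\mathbf{Var}\,\hat f\le\frac{h^2\,\omega_i\omega_j\bar F_{ij}}{T}.
\]
\end{lemma}
\begin{proof}
Let $\tilde r^{(\ell)}$ be the residue on layer $\ell$ just before that layer is processed. By induction, $|\tilde r^{(\ell)}|\le|F_{\ell+1}|\cdots|F_h|e_j$. As $\mathcal K\omega\le\omega$, this gives $\sum_v\omega_v|\tilde r^{(\ell)}(v)|\le\omega_j$. By \eqref{eq:omega}, pushing $v$ takes at most $\omega_v^2<T\omega_v|\tilde r^{(\ell)}(v)|/\omega_j$ updates. So each layer takes at most $T$ updates.

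Every push preserves the identity $F_1\cdots F_he_j=\sum_{\ell=0}^hF_1\cdots F_\ell\,r^{(\ell)}$. By \eqref{eq:path}, the term for layer $\ell$ in \eqref{eq:bi} has mean $(F_1\cdots F_\ell\,r^{(\ell)})_i$. This proves the first claim. The second holds because $|r^{(\ell)}(v)|\le\omega_v\omega_j/T$ at the end for all $\ell\ge1$. Finally, the absolute value of the term for layer $\ell$ has mean $(|F_1|\cdots|F_\ell|\,|r^{(\ell)}|)_i\le\bar F_{ij}$. Hence $\Ex|\hat f-q(i)|\le h\bar F_{ij}$, and multiplying by the second bound gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
(a) Compute $x=\Phi^\top b$ and $y=\Phi^\top b'$, and prepare to sample their coordinates. This takes $\tO(r)$ time. If either vector is zero, return $0$. Otherwise, by Lemma~\ref{lem:twoway} and Theorem~\ref{thm:factor}, each sample has absolute value $\tO(\|b\|_{L^+}\|b'\|_{L^+})$. By Hoeffding's inequality, the mean of $\tO(\epsilon^{-2})$ samples is within $\frac\epsilon2\|b\|_{L^+}\|b'\|_{L^+}$ of $x^\top Fy$ with probability at least $1-p_f$. Taking $b=b'=e_s-e_t$ gives the statement for $R(s,t)$.

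(b) Each coordinate $i$ has one copy in $V_0$ and one in $V_h$. Let $\hat\omega_i$ be the larger of their weights. For an edge $e=\{s,t\}$, the vector $x=\Phi^\top(e_s-e_t)$ is, up to sign, row $e$ of $U=B\Phi$. Put $\Lambda_e=\sum_i|x_i|\hat\omega_i$, which takes $\tO(1)$ time to compute.

For each of the $\tO(1)$ pairs $i,j$ in the support of $x$, run Signed-Push$(j,T)$ and average $T$ samples. By Lemma~\ref{lem:push} and Hoeffding's inequality, with probability at least $1-p_f$ every such $F_{ij}$ is estimated to within $\tO(\hat\omega_i\hat\omega_jT^{-3/2})$. The error in $x^\top Fx$ is then $\tO(\Lambda_e^2T^{-3/2})$, which is at most $\epsilon/2$ for some $T=\tO(1+(\Lambda_e^2/\epsilon)^{2/3})$. Since $R(s,t)\le1$, the factorization adds at most $\epsilon/2$. By \eqref{eq:omega},
\[
\sum_e\Lambda_e^2=\|\,|U|\hat\omega\|^2=\tO(\mbar).
\]
Jensen's inequality now bounds the average of $T$ over the edges by $\tO((\mbar/(m\epsilon))^{2/3})$.
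\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The vector $x=\Phi^\top(e_s-e_t)$ has $\tO(1)$ nonzeros, so $\|x\|_1^2=\tO(R(s,t))$ by Theorem~\ref{thm:factor}. It therefore suffices to estimate $\tO(1)$ entries of $F/\kappa$, each to absolute error $\epsilon'=\epsilon/\operatorname{polylog}n$.

(a) During preprocessing, store the output of Signed-Push$(j,k\omega_j^2)$ for every $j\in V_h$. Do the same for the transposed product and every $i\in V_0$. By \eqref{eq:omega}, this takes $\tO(k\mbar)$ time. To estimate entry $(i,j)$ when $\omega_i\le\omega_j$, combine the stored push from $j$ with walks from $i$. By Lemma~\ref{lem:push}, $|\hat f-q(i)|\le h\omega_i/(k\omega_j)\le h/k$. When $\omega_i>\omega_j$, use the transposed product instead. In either case, $\tO(1+(k\epsilon')^{-2})$ walks suffice by Hoeffding's inequality.

(b) Compute the $N$ columns of $F$ and of $\bar F$ one at a time, in $\tO(n\mbar)$ time in total. Store $F_{ij}$ whenever $\omega_i\omega_j\bar F_{ij}\ge1$. The number of stored entries is at most
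\[
\sum_{i,j}\omega_i\bar F_{ij}\omega_j\le\sum_{i\in V_0}\omega_i^2=\tO(\mbar).
\]
For an entry that is not stored, run Signed-Push$(j,T)$ and average $T$ samples. By Lemma~\ref{lem:push}, each sample has variance at most $h^2/T$, so the average has variance at most $h^2/T^2$. With $T=\lceil2h/\epsilon'\rceil$, Chebyshev's inequality gives error at most $\epsilon'$ with probability at least $3/4$. A median of $\tO(1)$ repetitions reduces the failure probability as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kirchhoff}]
Let $x_{st}=\Phi^\top(e_s-e_t)$, and let $\mathcal R=\sum_{s,t}R(s,t)$ be the sum over ordered pairs. Choose a node $o$ that minimizes $\sum_s\|x_{so}\|^2$. Expanding the squares, all $n$ of these sums can be computed in $\tO(n)$ time. Put $a_s=\|x_{so}\|^2$. Then $\|x_{st}\|^2\le2(a_s+a_t)$, and by the choice of $o$,
\[
n\sum_sa_s\le\sum_{s,t}\|x_{st}\|^2=\tO(\mathcal R).
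\]
Draw one node with probability proportional to $a$, draw another uniformly, and order the two at random. The pair $(s,t)$ then has probability $(a_s+a_t)/(2n\sum_va_v)$. Take one sample \eqref{eq:twoway} for $x_{st}^\top Fx_{st}$, or $0$ if $x_{st}=0$, and divide it by this probability.

The result has mean $\sum_{s,t}x_{st}^\top Fx_{st}=(1\pm n^{-4})\mathcal R$. By Lemma~\ref{lem:twoway}, its absolute value is at most $4\kappa n\sum_va_v=\tO(\mathcal R)$. By Hoeffding's inequality, the mean of $\tO(\epsilon^{-2})$ independent copies estimates $\mathcal R$ to relative error $\epsilon$ w.h.p. We return half of this mean.
\end{proof}

\end{document}
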